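# On the Excess of Entropy Rate over Capacity in Constrained Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *On the Capacity of Constrained Systems*, Böcherer, Mathar, da Rocha and Pimentel define input processes and state that their entropy rate is at most the combinatorial capacity $\mathsf C$. Their definition admits strings with several parsings of equal length, and the bound fails for this reason. In this work, the size of the excess is determined for systems over a finite alphabet. With unit symbol weights, the rate is at most $\mathsf C+\frac13\ln 3$, and this value is attained for the language of every shift space. For independent, identically distributed (IID) processes, the rate is at most $\mathsf C+\ln\frac43$ under any constraint, and the constant is best possible. Both bounds extend to unequal symbol weights. For unconstrained strings with unit weights, the maximum IID rate is found for every alphabet size. It follows from a sharp Kraft–McMillan inequality for numerically decipherable codes, whose base in the binary case is the square of the golden ratio.

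## I. Introduction

The starting point of this work is a definition in [1]. An input process appends one random piece after another to a string, which must always satisfy the constraints of a given system. To prevent strings from being counted twice, the definition requires that a string determine the number of pieces that produced it. The string need not determine the pieces themselves. We ask how much double counting remains possible.

For regular constraints, the equality of maximum entropy rate and combinatorial capacity goes back to Shannon [2], and non-integer weights are treated in [3]. For general constraints, [1, Theorem 2] states that the capacity bounds the entropy rate of every input process. Its proof identifies the entropy of the pieces with that of their concatenation. This is valid when parsings are unique, but without that assumption the statement is false, as we show in Section II.

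For IID pieces, the definition says that the set of pieces is a *numerically decipherable* code in the sense of Weber and Head [4]. Uniquely decipherable codes obey the Kraft–McMillan inequality [5]. Restivo [7] showed that the inequality already fails for Lempel's multiset decipherable codes [6], which are numerically decipherable. Burderi and Restivo [8] showed that it fails in every variety of codes other than the uniquely decipherable ones. We know of no earlier sharp replacement for numerically decipherable codes.

In this work, we answer the question for systems over a finite alphabet with positive symbol weights. The correct bound is obtained by giving each symbol an extra factor in the generating function. For general processes the factor is $3^{1/3}$, and the bound is attained for the language of every shift space. Our main result is that for IID processes the factor drops to $4/3$, whatever the constraint, and that no smaller factor works for all systems. For unconstrained strings with unit weights, we also find an optimal IID process over every alphabet. For unconstrained binary strings, the capacity is $0.693$ nats, the maximum IID rate is $0.962$ nats, and the maximum over all input processes is $1.059$ nats.

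Section II fixes the definitions and gives a counterexample. General processes are treated in Section III and IID processes in Section IV. Section V contains the exact Kraft–McMillan inequality.

## II. Constrained Systems and Input Processes

Let $\Sigma$ be a finite alphabet. We write $\Sigma^*$ for the set of strings, $\Sigma^+$ for the nonempty ones, $\varepsilon$ for the empty string, and $|x|$ for the length of $x$. Products and powers of sets of strings are sets of concatenations, without multiplicities.

**Definition 1.** A *constrained system* $A=(\mathcal A,w)$ is an infinite set $\mathcal A\subseteq\Sigma^+$ together with symbol weights $w:\Sigma\to\mathbb R_{>0}$. The weight of a string is the sum of the weights of its symbols. The system has *unit weights* if $w(x)=|x|$. It is a *shift system* if $\mathcal A$ is the set of nonempty blocks occurring in a nonempty, closed, shift-invariant subset of $\Sigma^{\mathbb Z}$.

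These are the systems of [1] whose weights come from a finite alphabet. No regularity is assumed.

### A. Generating Functions

**Definition 2.** For $\theta\ge1$, let
$$
G_A(s,\theta)=\sum_{x\in\mathcal A}\theta^{|x|}e^{-w(x)s},
$$
and let $Q(\theta)$ be the abscissa of convergence of this series in $s$.

The combinatorial capacity $\mathsf C$ is the upper exponential growth rate, in $\nu$, of the number of accepted strings of weight at most $\nu$. It equals $Q(1)$ [1, Theorem 1]. With unit weights, therefore,
$$
Q(\theta)=\mathsf C+\ln\theta. \tag{1}
$$
When a real $s$ is fixed, we write $\mu(x)=e^{-w(x)s}$ and $\mu(\mathcal U)=\sum_{x\in\mathcal U}\mu(x)$.

### B. Input Processes

**Definition 3** ([1]). Let $Y=\{Y_l\}_{l\ge1}$ be a sequence of random nonempty strings of finite expected weight. Let $\mathcal X_l$ be the support of the concatenation $X_l=Y_1\cdots Y_l$. Then $Y$ is an *input process* of $A$ if the $\mathcal X_l$ are pairwise disjoint subsets of $\mathcal A$. Its *entropy rate*, in nats, is
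$$
\bar H(Y)=\limsup_{l\to\infty}\frac{H(Y_1,\dots,Y_l)}{E[w(X_l)]}.
$$

We need the following standard fact; see [12] and [1, Lemma 1].

**Lemma 1.** *Let $Z$ take values in a countable set with positive weights $w$, and let $E[w(Z)]<\infty$. If $\sum_z e^{-w(z)s}\le1$, then $H(Z)\le sE[w(Z)]$. Equality holds if $P[Z=z]=e^{-w(z)s}$ for all $z$.*

*Proof:* Let $p$ be the distribution of $Z$. Jensen's inequality gives $E\ln\bigl(e^{-w(Z)s}/p(Z)\bigr)\le0$. The equality case follows by substitution. ∎

Consider now all binary strings with unit weights, so that $\mathsf C=\ln2$. Form each piece from a $\mathtt 1$ by adding a $\mathtt 0$ on the left with probability $1/3$ and a $\mathtt 0$ on the right with probability $1/3$, all choices being independent. The pieces are $\mathtt 1,\mathtt{01},\mathtt{10},\mathtt{010}$. Since $X_l$ contains exactly $l$ ones, this is an input process. Its rate is
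$$
\frac{2\ln3-\frac43\ln2}{5/3}\approx0.764>\ln2,
$$
contrary to [1, Theorem 2]. The cause is the ambiguity $\mathtt{10}\cdot\mathtt 1=\mathtt 1\cdot\mathtt{01}$, which makes $H(Y_1,\dots,Y_l)$ larger than $H(X_l)$. The excess lies in the positions of the cuts and cannot be read from the string.

## III. The Maximum Entropy Rate of General Input Processes

**Theorem 1.** *Let $A$ be a constrained system.*

1. *Every input process satisfies $\bar H(Y)\le Q(3^{1/3})$.*
2. *If $A$ is a shift system, some input process attains this bound.*

*In particular, the maximum entropy rate of a shift system with unit weights is $\mathsf C+\frac13\ln3$.*

*Proof:* We begin with statement 1. Fix $x\in\mathcal X_l$, and let $T_i$ be the set of lengths of the prefixes of $x$ that lie in $\mathcal X_i$. The sets $T_1,\dots,T_l$ are disjoint subsets of $\{1,\dots,|x|\}$. A tuple $(y_1,\dots,y_l)$ of positive probability with concatenation $x$ is determined by the numbers $|y_1\cdots y_i|\in T_i$. Since $n\le3^{n/3}$ for all integers $n\ge0$, there are at most $\prod_i|T_i|\le3^{|x|/3}$ such tuples.

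For $s>Q(3^{1/3})$, summing over tuples of positive probability gives
$$
\sum_{l\ge1}\ \sum_{(y_1,\dots,y_l)}\mu(y_1\cdots y_l)
\le\sum_{l\ge1}\sum_{x\in\mathcal X_l}3^{|x|/3}\mu(x)
\le G_A(s,3^{1/3})<\infty .
$$
The inner sum on the left is thus at most $1$ for all large $l$, and Lemma 1 gives $\bar H(Y)\le s$.

For statement 2, we use the variational principle and the existence of equilibrium states for shift spaces [13, Ch. 9]. They state that, for each real $s$, the limit
$$
\Pi(s)=\lim_{n\to\infty}\frac1n\ln\sum_{x\in\mathcal A,\ |x|=n}e^{-w(x)s}
$$
exists, and that some stationary process $Z_1,Z_2,\dots$ on $\Sigma$, whose blocks lie in $\mathcal A$ almost surely, satisfies
$$
h-sE[w(Z_1)]=\Pi(s),\qquad h=\inf_n\frac{H(Z_1,\dots,Z_n)}{n}.
$$
The function $\Pi$ is continuous and strictly decreasing, because its difference quotients lie between $-\max w$ and $-\min w$. Take $s=Q(3^{1/3})$. The root test gives $\Pi(s)=-\frac13\ln3$.

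Let $t_0=0$. Choose $t_l$ uniformly from $\{3l-2,3l-1,3l\}$, independently for different $l$ and independently of $Z$. Put $Y_l=Z_{t_{l-1}+1}\cdots Z_{t_l}$. The length of $X_l$ determines $l$, so $Y$ is an input process. The first $l$ pieces determine $t_1,\dots,t_l$ and $Z_1,\dots,Z_{3l-2}$. Hence
$$
\bar H(Y)\ge\lim_{l\to\infty}\frac{l\ln3+(3l-2)h}{(3l-1)E[w(Z_1)]}=s. \qquad∎
$$

> **Example 1. Maximum entropy rate of $S_{(j,k)}$.** Let $S_{(j,k)}$ consist of the nonempty binary strings with no run of more than $j$ ones or $k$ zeros, with unit weights. By [1], its capacity solves $F(\mathsf C)=1$, where
> $$F(s)=(e^{-s}+\dots+e^{-js})(e^{-s}+\dots+e^{-ks}).\tag{E.1}$$
> This is a shift system, so its maximum entropy rate is $\mathsf C+\frac13\ln3$. For $j=k=2$, the capacity is about $0.481$ and the maximum rate is about $0.847$.

## IV. The Relation Between Capacity and IID Entropy Rates

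The process just constructed places its cuts with the help of a clock. We now show that IID pieces allow only a smaller excess.

**Definition 4** ([4]). A set $\mathcal Y\subseteq\Sigma^+$ is a *numerically decipherable (ND) code* if the sets $\mathcal Y,\mathcal Y^2,\mathcal Y^3,\dots$ are pairwise disjoint. We allow infinite codes.

An IID process with support $\mathcal Y$ has $\mathcal X_l=\mathcal Y^l$. It is therefore an input process exactly when $\mathcal Y$ is an ND code and $\mathcal Y^+\subseteq\mathcal A$.

We will select at most one parsing of each string while losing at most a factor $4/3$ per symbol. The selection rests on the next lemma. It is related to the discrete Prékopa–Leindler inequalities in [9], and sums along lattice paths are used for such inequalities in [10]. A *chain* is a set of integer pairs that is totally ordered by the coordinatewise order.

**Lemma 2.** *For any two finite sequences $a_0,a_1,\dots$ and $b_0,b_1,\dots$ of nonnegative numbers, there is a chain $\Gamma$ of index pairs such that*
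$$
\sum_{(m,n)\in\Gamma}\Bigl(\frac43\Bigr)^{m+n+1}a_mb_n\ \ge\ \Bigl(\sum_m a_m\Bigr)\Bigl(\sum_n b_n\Bigr).
$$

*Proof:* We use induction on the total number of terms. If either sequence has sum zero, the empty chain works. Otherwise, scale both sums to $1$ and assume by symmetry that $a_0\le b_0$. Apply the induction hypothesis to $a_1,a_2,\dots$ and $b_0,b_1,\dots$. Shift the resulting chain by $(1,0)$ and adjoin $(0,0)$. The sum along the new chain is at least
$$
\tfrac43\,(a_0b_0+1-a_0)\ \ge\ \tfrac43\,(a_0^2-a_0+1)\ \ge\ 1. \qquad∎
$$

**Lemma 3.** *For every finite ND code $\mathcal Y$, every real $s$ and every $l\ge1$,*
$$
\mu(\mathcal Y)^l\le\sum_{x\in\mathcal Y^l}\Bigl(\frac43\Bigr)^{|x|}\mu(x). \tag{2}
$$

*Proof:* For $y\in\mathcal Y$, let $f(y)$ be the number of proper prefixes of $y$ that lie in $\mathcal Y$. For $x\in\mathcal Y^l$, let $g(x)$ be the number of proper suffixes of $x$ that lie in the same power $\mathcal Y^l$. For a tuple of codewords, put
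$$
\pi(y_1,\dots,y_l)=\sum_{i=1}^{l-1}\bigl[f(y_i)+1+g(y_{i+1}\cdots y_l)\bigr].
$$
We first show that
$$
\pi(y_1,\dots,y_l)\le|y_1\cdots y_l|. \tag{3}
$$
Let $x=y_1\cdots y_l$ and $t_i=|y_1\cdots y_i|$, with $t_0=0$. Write $x(t,t']$ for the substring in positions $t+1,\dots,t'$. For $1\le i<l$, define
$$
I_i=\{t:\ t_{i-1}<t\le t_i,\ x(t_{i-1},t]\in\mathcal Y\},\qquad
J_i=\{t:\ t_i<t<t_l,\ x(t,t_l]\in\mathcal Y^{l-i}\}.
$$
Then $|I_i|=f(y_i)+1$ and $|J_i|=g(y_{i+1}\cdots y_l)$. The $I_i$ lie in disjoint intervals. The $J_i$ are pairwise disjoint because $\mathcal Y$ is ND. If $t\in I_i\cap J_{i'}$, cutting $x$ at $t$ shows that $x\in\mathcal Y^{i+l-i'}$. This forces $i=i'$, and then $t\le t_i<t$, which is impossible. All these sets are therefore disjoint, and (3) follows.

Next, we construct sets $\mathcal W_l$ of $l$-tuples of codewords on which concatenation is injective and for which
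$$
\Phi_l:=\sum_{(y_1,\dots,y_l)\in\mathcal W_l}\Bigl(\frac43\Bigr)^{\pi(y_1,\dots,y_l)}\mu(y_1\cdots y_l)\ \ge\ \mu(\mathcal Y)^l. \tag{4}
$$
Take $\mathcal W_1=\mathcal Y$. Given $\mathcal W_l$, let $a_m=\mu(\{y\in\mathcal Y:f(y)=m\})$. Let $b_n$ be the contribution to $\Phi_l$ of the tuples with $g(y_1\cdots y_l)=n$. With $\Gamma$ from Lemma 2, define
$$
\mathcal W_{l+1}=\bigl\{(y,y_1,\dots,y_l):\ y\in\mathcal Y,\ (y_1,\dots,y_l)\in\mathcal W_l,\ \bigl(f(y),g(y_1\cdots y_l)\bigr)\in\Gamma\bigr\}.
$$
Prepending $y$ increases $\pi$ by $f(y)+1+g(y_1\cdots y_l)$. Hence Lemma 2 gives $\Phi_{l+1}\ge\mu(\mathcal Y)\Phi_l$.

To check injectivity, suppose that two tuples of $\mathcal W_{l+1}$ give $yx=y'x'$, where $y,y'$ are their first entries. If $|y|<|y'|$, then $y$ is a proper prefix of $y'$ and $x'$ is a proper suffix of $x$. Thus $f(y)<f(y')$ and $g(x)>g(x')$, which cannot happen in a chain. The case $|y|>|y'|$ is symmetric. So $y=y'$ and $x=x'$, and the tuples agree by induction.

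Injectivity, (3) and (4) together give (2). ∎

**Theorem 2.** *Every IID input process $Y$ of a constrained system satisfies $\bar H(Y)\le Q(4/3)$. With unit weights,*
$$
\bar H(Y)\le\mathsf C+\ln\tfrac43 .
$$

*Proof:* Let $\mathcal Y$ be the support of $Y_1$, and let $s>Q(4/3)$. For every finite $\mathcal Y_0\subseteq\mathcal Y$,
$$
\sum_{l\ge1}\mu(\mathcal Y_0)^l\le\sum_{l\ge1}\sum_{x\in\mathcal Y_0^l}\Bigl(\frac43\Bigr)^{|x|}\mu(x)\le G_A(s,4/3)<\infty,
$$
where the first inequality is Lemma 3 and the second holds because the powers of $\mathcal Y_0$ are disjoint subsets of $\mathcal A$. Hence $\mu(\mathcal Y_0)<1$, and so $\mu(\mathcal Y)\le1$. By Lemma 1, $\bar H(Y)=H(Y_1)/E[w(Y_1)]\le s$. The statement for unit weights follows from (1). ∎

> **Example 2. An IID input process of $S_{(j,k)}$ above capacity.** Let $jk\ge2$, so that $\mathsf C>0$. The blocks $\mathtt 0^m\mathtt 1^n$ with $1\le m\le k$ and $1\le n\le j$ form a uniquely decipherable code, which is used in [1] to reach the rate $\mathsf C$. Let $\mathcal U$ consist of these blocks except $\mathtt{01}$, and let $\mathcal Y=\mathcal U^*\,\mathtt{01}\,\mathcal U^*$. Counting the blocks equal to $\mathtt{01}$ shows that $\mathcal Y$ is ND. When $\mu(\mathcal U)<1$, we have $\mu(\mathcal Y)=e^{-2s}/(1-\mu(\mathcal U))^2$. This equals $1$ at the solution of
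> $$F(s)+e^{-s}-e^{-2s}=1.\tag{E.2}$$
> By Lemma 1, this solution is the rate of an IID input process. The left side of (E.2) is decreasing and exceeds $1$ at $s=\mathsf C$, so the rate exceeds $\mathsf C$. For $j=k=2$ it is about $0.585$, while the bound of Theorem 2 is about $0.769$.

## V. Maxentropic IID Input Processes

We now take $\mathcal A=\Sigma^+$ with unit weights and $|\Sigma|=q\ge2$. Declare $n\ge1$ symbols to be markers. The strings containing exactly one marker form an ND code, which we call a *marker code*. For this code,
$$
\sum_y z^{|y|}=\frac{nz}{(1-(q-n)z)^2}\qquad\text{when }0<z\text{ and }(q-n)z<1 .
$$
The sum equals $1$ when $\sqrt{nz}+(q-n)z=1$. Solving for $1/z$ and maximizing over $n$ gives
$$
\rho_q=\max_{1\le n\le q}\Bigl(\frac{\sqrt n+\sqrt{4q-3n}}2\Bigr)^2. \tag{5}
$$
We will show that no ND code does better. For the rest of this section, let $z=1/\rho_q$ and $\mu(x)=z^{|x|}$. Then
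$$
\sqrt{nz}+(q-n)z\le1\qquad(1\le n\le q), \tag{6}
$$
with equality for some $n$. The case $n=1$ gives $z<1$, and hence $qz<1$. We can rewrite (6) as $\sqrt{nz}\,(1-\sqrt{nz})\le1-qz$, and the equality case shows that $1-qz\le\frac14$. Thus there are $0<u\le v$ with
$$
u+v=1,\qquad uv=1-qz,\qquad S:=\mu(\Sigma^*)=\frac1{uv}.
$$

**Lemma 4.** *The following hold.*

1. *No number $nz$ with $n\in\{0,\dots,q\}$ lies in $(u^2,v^2)$ or in $(u,v)$.*
2. *$v^2\le u$, or equivalently $S(v-u)\le1$.*
3. *$S-4\le z$ and $S-4\le4z^2$.*

*Proof:* Note that $qz=u^2+v=u+v^2=u^2+uv+v^2$. By (6), $\sqrt{nz}\notin(u,v)$, which excludes the first interval. Replacing $n$ by $q-n$ excludes the second.

If $u<v^2$, then $u<v$ and the two intervals cover $(u^2,v)$. But $n=\lfloor q/2\rfloor$ satisfies
$$
u^2<qz/3\le nz\le qz/2<v,
$$
a contradiction. Since $v^2=v-uv$, the two forms of statement 2 are equivalent.

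For statement 3, put $d=v-u$. Then $d\le uv\le\frac14$, so $u\ge\frac38$ and $S=4/(1-d^2)<5$. We have
$$
qz/3-u^2=d(1+u)/3,\qquad v^2-qz/3=d(1+v)/3 .
$$
Some $nz$ with $n\in\{0,\dots,q\}$ is within $z/3$ of $qz/3$. Statement 1 therefore gives $z\ge d(1+u)\ge\frac{11}8d$. Finally, $S-4=Sd^2$, and we have both $Sd^2\le d\le z$ and $Sd^2\le5d^2\le4z^2$. ∎

Next we decompose strings at their shortest codeword prefixes. A similar device is used for product-free sets of strings in [11]. For a nonempty ND code $\mathcal Y$, let $\mathcal P$ be the set of codewords with no proper prefix in $\mathcal Y$. Let $\mathcal R$ be the set of strings, including $\varepsilon$, with no prefix in $\mathcal Y$. Put
$$
M=\mu(\mathcal Y),\qquad r=\mu(\mathcal P).
$$
We call $(p,h)\in\mathcal P\times\mathcal R$ *active* if $xph\in\mathcal Y$ for some $x\in\mathcal P^*$.

**Lemma 5.** *We have $r<1$, $\mu(\mathcal R)=S(1-r)$ and $\mu(\mathcal P^*\mathcal Y)=M/(1-r)$. Moreover,*
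$$
M\le\sum_{(p,h)\ \mathrm{active}}\mu(ph)\le Sr(1-r). \tag{7}
$$

*Proof:* Since $\mathcal P$ is a prefix code, every string has a unique expression $p_1\cdots p_nh$ with $n\ge0$, $p_i\in\mathcal P$ and $h\in\mathcal R$. Hence $S=\mu(\mathcal R)\sum_nr^n$, which proves the first two claims. The sets $\mathcal P^n\mathcal Y\subseteq\mathcal Y^{n+1}$ are disjoint and have measure $r^nM$, which proves the third.

Let $\mathcal D(p,h)=\{x\in\mathcal P^*:xph\in\mathcal Y\}$. The expression of a codeword has $n\ge1$, so
$$
M=\sum_{p,h}\mu(ph)\,\mu(\mathcal D(p,h)).
$$
Because $\mathcal Y$ is ND, $\mathcal D(p,h)$ cannot contain both $x$ and $x'x$ with $x'\in\mathcal P^+$. Factorization over $\mathcal P$ is unique, so the sets $\mathcal P^*x$ with $x\in\mathcal D(p,h)$ are disjoint subsets of $\mathcal P^*$. Their measures are $\mu(\mathcal P^*)\mu(x)$, and thus $\mu(\mathcal D(p,h))\le1$. This gives the first inequality in (7). The second follows by summing over all pairs. ∎

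**Theorem 3.** *Every ND code $\mathcal Y$ over $q\ge2$ symbols satisfies*
$$
\sum_{y\in\mathcal Y}\rho_q^{-|y|}\le1, \tag{8}
$$
*and some marker code attains equality. The maximum entropy rate of an IID input process of $\Sigma^+$ with unit weights is $\ln\rho_q$.*

*Proof:* Equality for a marker code holds by the choice of $\rho_q$. That code has finite mean length under the distribution $z^{|y|}$, because $qz<1$. By Lemma 1, it only remains to prove (8).

Suppose that $M>1$. Then (7) gives $r(1-r)>uv$, so
$$
u<r<v. \tag{9}
$$
Let $\mathcal K=\Sigma\cap\mathcal Y$, $\mathcal B=\Sigma\setminus\mathcal Y$ and $\beta=\mu(\mathcal B)$. Note that $\mathcal K\subseteq\mathcal P$ and $\mathcal B\subseteq\mathcal R$. We reach a contradiction in four steps.

*Step 1: For each $b\in\mathcal B$ there is $y_b\in\mathcal Y$ with $by_b\in\mathcal Y$.*

Suppose that this fails for $b$, and let $p\in\mathcal P$. If $pb\notin\mathcal Y$, then $pb\notin\mathcal P^*\mathcal Y$, since $\mathcal P$ is a prefix code and $b\notin\mathcal Y$. If $pb\in\mathcal Y$, then $pb\mathcal Y$ is disjoint from $\mathcal P^*\mathcal Y$. Indeed, $pby\in\mathcal Y^2$ could lie in $\mathcal P^*\mathcal Y$ only by lying in $\mathcal P\mathcal Y$, which would give $by\in\mathcal Y$.

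As $M>1$, in both cases $\mathcal P^*\mathcal Y$ misses a subset of $p\Sigma^*$ of measure at least $\mu(p)z$. The disjoint sets $p\Sigma^*$ cover $\mathcal P^*\mathcal Y$, so $M/(1-r)\le r(S-z)$. By Lemma 4, $M\le(S-z)/4\le1$, a contradiction.

*Step 2: $\beta\le u$.*

Let $\mathcal H$ be the set of $h\in\mathcal R$ that occur in an active pair. By (7), $M\le r\mu(\mathcal H)$. Let $h\in\mathcal H$ and $b\in\mathcal B$, and choose $x\in\mathcal P^*$ and $p\in\mathcal P$ with $xph\in\mathcal Y$. If $hb$ were a codeword, then
$$
(xph)(by_b)=x\,p\,(hb)\,y_b
$$
would equate a product of two codewords with a product of at least three. Hence $\mathcal H\mathcal B\subseteq\mathcal R\setminus\{\varepsilon\}$, and so $\beta\mu(\mathcal H)\le S(1-r)-1$. It follows that
$$
\beta M\le Sr(1-r)-r .
$$
The right side is concave in $r$. At $r=u$ it has the value $v$ and the derivative $S(v-u)-1\le0$. By (9), $\beta M\le v$, and therefore $\beta<v$. Since $\beta=|\mathcal B|z$, Lemma 4 gives $\beta\le u$.

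*Step 3: If $b\in\mathcal B$ and $(p,b)$ is active, then $pb\in\mathcal Y$. Moreover, $\mathcal B\mathcal K\subseteq\mathcal Y$.*

If $xpb\in\mathcal Y$ with $x\in\mathcal P^*$, then counting codewords in $(xpb)y_b=x\,p\,(by_b)$ gives $x=\varepsilon$. This proves the first claim.

Suppose now that $ab\notin\mathcal Y$ for some $a\in\mathcal K$ and $b\in\mathcal B$. Then $(a,b)$ is not active, so (7) and Lemma 4 give
$$
M\le Sr(1-r)-z^2\le S/4-z^2\le1 .
$$
Hence $\mathcal K\mathcal B\subseteq\mathcal Y$. Reversing all codewords gives an ND code with the same $M$, $\mathcal K$ and $\mathcal B$. The same conclusion for that code says that $\mathcal B\mathcal K\subseteq\mathcal Y$.

*Step 4: Counting the active pairs.*

For $p\in\mathcal P$ and $b\in\mathcal B$, let $\mathcal Z$ be the set of strings $t$ such that $bt\in\mathcal R$ and $(p,bt)$ is active. We claim that
$$
\mu(\mathcal Z)\le S-\frac1{1-r}. \tag{10}
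$$
If $pb\in\mathcal Y$, then $\mathcal Z$ is disjoint from $\mathcal Y^+$. Otherwise, a codeword $xpbt$ would be a product of at least two codewords. Since $\mu(\mathcal Y^+)\ge M/(1-r)$ by Lemma 5, (10) follows.

If $pb\notin\mathcal Y$, then Step 3 shows that $\varepsilon\notin\mathcal Z$ and that no string in $\mathcal Z$ begins with a symbol of $\mathcal K$. Thus
$$
\mu(\mathcal Z)\le\beta S\le uS=S-\frac1u\le S-\frac1{1-r},
$$
where we used Step 2 and (9). This proves (10). The right side of (10) is positive by (9).

Every nonempty string in $\mathcal R$ begins with a symbol of $\mathcal B$. So (7), (10) and Step 2 give
$$
M\le r\Bigl[1+u\Bigl(S-\frac1{1-r}\Bigr)\Bigr]=r\Bigl[1+\frac1v-\frac u{1-r}\Bigr]. \tag{11}
$$
On $(0,v]$, the function $r\mapsto1/r+u/(1-r)$ has derivative at most $-1/v^2+1/u$, which is nonpositive by Lemma 4. Its value at $v$ is $1/v+1$. The last bracket in (11) is therefore at most $1/r$. Hence $M\le1$, a contradiction. ∎

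If $3$ divides $q$, the choice $n=q/3$ in (5) gives $4q/3$. The IID rate $\mathsf C+\ln\frac43$ is then attained, so the constant $4/3$ in Theorem 2 cannot be lowered.

> **Example 3. A maxentropic IID process for binary strings.** For $q=2$, (5) gives $\rho_2=\varphi^2$, where $\varphi=(1+\sqrt5)/2$. Every binary ND code thus satisfies
> $$\sum_{y\in\mathcal Y}\varphi^{-2|y|}\le1.\tag{E.3}$$
> Equality holds for $\mathcal Y=\mathtt 0^*\mathtt 1\mathtt 0^*$. Drawing its words independently with probabilities $\varphi^{-2|y|}$ gives the maximum IID rate $2\ln\varphi\approx0.962$.

## VI. Conclusions

Under the definition of [1], ambiguous parsing can raise the entropy rate of an input process above the combinatorial capacity. Over a finite alphabet with unit weights, the excess is at most $\frac13\ln3$, and every shift system attains it. For IID processes it is at most $\ln\frac43$, and this constant is sharp. The bound stated in [1] remains valid when each generated string has a unique parsing, or when the rate is defined through $H(X_l)$.

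For unconstrained strings with unit weights, the exact IID maximum follows from a sharp Kraft–McMillan inequality for numerically decipherable codes. For other constraints, including the $(j,k)$ constraint, and for unequal weights, Theorem 2 gives an upper bound, but we have not determined the exact IID maximum.
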